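# The Softmax Bottleneck Has a Sharp Threshold for Top-$m$ Probabilities of Any Total Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

The output projection matrix of a language model maps $d$-dimensional embeddings to $N\gg d$ logits. Basri and Jacobs argued that a random matrix can nevertheless give $m$ chosen tokens any probabilities that sum to nearly 1. We remove the condition on the sum and prove a matching converse. We associate with each list of $m$ probabilities an explicit dimension $D$. As $d$ and $N/d$ grow, a Gaussian matrix produces the list exactly if $d\ge(1+\epsilon)D$. If the mass left to the other tokens is bounded below, it fails when $d\le(1-\epsilon)D$. For mild lists $D\sim2m\log(N/d)$, but over all lists with a widely spread tail the capacity is only an explicit constant times $d/\log^3(N/d)$. We also show that matching the tail mass can raise the dimension needed by the best possible matrix from $2m$ to between $4m-2$ and $4m+2$.

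## 1 Introduction

A language model predicts the next token by applying an *output projection matrix* (OPM) and then a softmax. Since the OPM has low rank, most distributions are out of reach. This is the *softmax bottleneck* [17].

Basri and Jacobs [3] asked whether the bottleneck affects the $m$ most likely tokens. Their main result is an approximate lower bound for Gaussian OPMs. For $m$ up to about $d/(2\log N)$, one can prescribe the ratios of the top $m$ probabilities while making the remaining mass as small as desired. That remaining mass, which we call the tail mass, is only bounded from above. To produce the true probabilities, which is what cross-entropy rewards, a model must match it as well.

We therefore consider the following question. Given $m$ tokens and probabilities with an arbitrary sum, when can an OPM make these the most likely tokens, with exactly these probabilities?

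Our main result, Proposition 4, gives the threshold for random OPMs, with its sharp constant, at every fixed tail mass. The required embedding dimension is

$$D=2\log\frac Nd\;\sum_{i=1}^m\Big(1+\frac{\log(p_i/p_{\min})}{\theta}\Big)^2 .$$

Here $\theta$, defined in (7), is small when the tail must be spread over much of the vocabulary. The result holds for all lists of probabilities simultaneously. A further factor of $e$ in the dimension suffices to handle all token sets as well.

The formula has two consequences. For power-law lists whose tail fits in a vanishing fraction of the vocabulary, exactness costs nothing to first order, and $m$ can reach $d/(2\log(N/d))$. In general, however, the bottleneck does limit the most likely tokens. If we know only that $p_{\min}$ exceeds the average tail probability by a factor $\gamma$, the capacity is asymptotic to $d\log^2\gamma/(2\log^3(N/d))$.

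We then turn to trained OPMs. Dimension $2m$ suffices to select any $m$ tokens, and [3] leaves open whether prescribing their probabilities takes more. We show that it does. For a wide range of tails the best dimension is within 2 of $4m$.

## 2 Prior Work

[17] identified the softmax bottleneck. [5] exhibited sets of words that cannot be ranked first together, and [12] tested whether single tokens can be ranked first in trained models. [3] is the closest work to ours. Its bound for random matrices uses independence and normal approximations, and has no converse. [11] shows that $d=2$ suffices to match the top probability to any precision, which is the case $m=1$.

A vanishing tail corresponds to a face of the convex hull of the rows of the OPM. For Gaussian points, Donoho and Tanner [9] showed that a typical $m$-set spans a face up to $m\sim d/(2\log(N/d))$, and that all $m$-sets do up to $d/(2e\log(N/d))$. These bounds are already stronger than that of [3], and they are the special case of Proposition 4 in which the $m$ probabilities are equal. Section 4.1 applies the conic geometry of [1, 13] in a standard way. Our new ingredient is control of the tail mass from below, a nonconvex constraint that face counts do not capture.

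[15] studies the empirical distributions of projections of a Gaussian cloud when $N/d$ is fixed. Part (i) of our Proposition 3 is a coarse form of the capacity bound for the negative perceptron [14]. The exponent in its other parts is that of Derrida's random energy model [8], with $N/d$ as the number of levels.

For optimized matrices, [3] places the minimal dimension between $2m$ and $2m+2$. [16, 18] obtain exactly $2m$ from cyclic polytopes [10]. [2, 18] give robust versions in dimension $O(m\log(N/m))$. These results concern rankings, margins, or distributions supported on $m$ tokens, and do not prescribe a positive tail mass.

## 3 Preliminaries

Let $A$ be an $N\times d$ OPM with rows $\mathbf a_j$, and let $A_S$ consist of the rows in a set $S$ of $m\geq 1$ tokens. A *target* on $S$ is a list of positive numbers $(p_i)_{i\in S}$ with *tail mass* $\tau=1-\sum_ip_i>0$. Write

$$h_i=\log(p_i/p_{\min}),\qquad K=\tau/p_{\min}.$$

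We say that $A$ *realizes* the target if, for some $\mathbf x$, the softmax of $A\mathbf x$ equals $p_i$ on $S$ and is less than $p_{\min}$ elsewhere. The tail must then be spread over more than $K$ tokens, so we always require $K<N-m$. Every $\mathbf h\ge0$ with a zero entry, together with every $0<K<N-m$, arises from a target.

Softmax ignores constant shifts, so let $V$ be the span of $\mathbf 1$ and the columns of $A$. Call $\mathbf y\in V$ *admissible* if $\mathbf y_S=\mathbf h$ and $y_j\le0$ for $j\notin S$. Put $F(\mathbf y)=\sum_{j\notin S}e^{y_j}$. The target is realized if and only if some admissible $\mathbf y$ is negative outside $S$ and has $F(\mathbf y)=K$. Call $S$ *exposed* if some $\mathbf y^0\in V$ is zero on $S$ and negative elsewhere.

For an exposed set, the only difficulty is to make the tail heavy enough.

**Proposition 1.** *Let $S$ be exposed. A target on $S$ is realized in each of the following cases.*

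*(a) Some admissible $\mathbf y$ has $F(\mathbf y)>K$.*

*(b) Some admissible $\mathbf y$ has at least $K$ zeros outside $S$.*

*(c) The restriction map $V\to\mathbb R^S$ is onto and $K\le\dim V-m$.*

*Proof.* For $s>0$, the vector $\mathbf y+s\mathbf y^0$ is admissible and negative outside $S$. Its value of $F$ decreases continuously from $F(\mathbf y)$ to $0$, which proves (a). In case (b), $F(\mathbf y)>K$ because $K<N-m$ and all terms of $F$ are positive.

In case (c), we obtain an admissible vector by interpolating $\mathbf h$ and adding a large multiple of $\mathbf y^0$. The admissible vectors form a polyhedron containing no line, so there is a vertex. At least $\dim V$ of the $N$ constraints are tight there, and (b) applies. $\square$

## 4 Random Matrices

In this section $A$ has i.i.d. standard normal entries and $m\le d<N-1$. Section 4.1 shows which top logits can be placed above a given ceiling on the other logits. Section 4.2 shows that the height of the ceiling determines how heavy the tail can be. Section 4.3 combines the two.

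We write $L=\log(N/d)$. Asymptotic statements refer to $d\to\infty$ and $L\to\infty$, and *with high probability* means with probability $1-e^{-\Omega(d)}$. We let $g$ be a standard normal variable, with density $\phi$ and upper tail $\bar\Phi$. We use the standard bound [7] that an $a\times b$ Gaussian matrix $M$ satisfies

$$P\big(\|M\|>\sqrt a+\sqrt b+s\big)\le e^{-s^2/2}.\tag{1}$$

### 4.1 Placing the top-$m$ logits above a ceiling

For $\mathbf v\in\mathbb R^S$, consider the system

$$A_S\mathbf x=\mathbf v,\qquad \mathbf a_j^T\mathbf x<1\quad(j\notin S).\tag{2}$$

Call $S$ *$w$-free* if (2) is solvable whenever $2L\|\mathbf v\|^2\le wd$. Define

$$I(w)=w-1-\log w,\qquad Q(\rho)=E(g-\rho)_+^2=(1+\rho^2)\bar\Phi(\rho)-\rho\phi(\rho).$$

**Proposition 2.** *Fix $S$, $\mathbf v$ and $\rho>0$, and let $\Delta=m+\rho^2\|\mathbf v\|^2+(N-m)Q(\rho)$. If $\Delta\le d$, then (2) is solvable with probability at least $1-e^{-dI(\Delta/d)/2}$.*

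This has a corollary for finite sizes and an asymptotic one.

**Corollary 1.** *Fix $S$, and suppose $\Delta=m(1+\rho^2)+(N-m)Q(\rho)\le d$. With probability at least $1-e^{-dI(\Delta/d)/2}$, the matrix $A$ realizes every target on $S$ with $K\le d+1-m$.*

**Corollary 2.** *Fix $0<w<1$. Uniformly over $m\le d/L$, a given $m$-set fails to be $w$-free with probability at most $e^{-d(I(w)-o(1))/2}$.*

*Proof.* We use the following fact. Let $\mathcal C\subset\mathbb R^N$ be a closed convex cone that is not a subspace, with polar $\mathcal C^\circ$. Suppose $\delta=E\operatorname{dist}^2(\mathbf g,\mathcal C^\circ)\le d$, where $\mathbf g$ is a standard normal vector. Then a uniformly random subspace of codimension $d$ meets $\mathcal C\setminus\{0\}$ with probability at most $e^{-dI(\delta/d)/2}$. Indeed, the Crofton formula and the interlacing inequality [1, Section 5] bound this probability by the sum of the intrinsic volumes of $\mathcal C$ of index at least $d$, and [13, Corollary 4.10] gives the stated bound on that sum.

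We may assume $\mathbf v\ne0$. Let

$$Y=\{\mathbf y:\mathbf y_S=\mathbf v,\ y_j<1\text{ for }j\notin S\},\qquad\mathcal C=\{\mathbf z:\mathbf z^T\mathbf y\le0\text{ for all }\mathbf y\in Y\}.$$

Every $\mathbf z\in\mathcal C$ is nonnegative outside $S$. The cone contains the vector equal to $-\mathbf v/\|\mathbf v\|^2$ on $S$, to 1 at one other token, and to 0 elsewhere. So it is not a subspace.

If (2) has no solution, separating $Y$ from the column space of $A$ gives a nonzero vector in $\mathcal C\cap\ker A^T$. This kernel is uniformly random of codimension $d$. Since $\rho Y\subset\mathcal C^\circ$,

$$\delta\le E\|\mathbf g_S-\rho\mathbf v\|^2+(N-m)E(g-\rho)_+^2=\Delta.$$

As $I$ decreases on $(0,1]$, the proposition follows.

A solution for $\mathbf v=\mathbf 1$ exposes $S$. Almost surely $\dim V=d+1$ and $A_S$ has rank $m$, so Proposition 1(c) gives Corollary 1.

For Corollary 2, take $\rho=\sqrt{2L}$, so that $NQ(\rho)\le2N\phi(\rho)/\rho^3=o(d)$. Define $R$ by $2L(1-1/L)^2R^2=wd$. The sphere of radius $R$ in $\mathbb R^S$ has an $(R/L)$-net of size at most $(3L)^m=e^{o(d)}$, and each net point has $\Delta=(w+o(1))d$. By a union bound, (2) is solvable at all net points except with the stated probability. The set of solvable $\mathbf v$ is convex, and the convex hull of the net contains the ball of radius $(1-1/L)R$. $\square$

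### 4.2 The mass below the ceiling

For an embedding $\mathbf x$ and a ceiling $t$, let

$$G=G(\mathbf x,t)=\frac1N\sum_{j=1}^N\min\big(1,e^{\mathbf a_j^T\mathbf x-t}\big).$$

If $\mathbf y=A\mathbf x-t\mathbf 1$ is admissible, then $NG=m+F(\mathbf y)$. Making the tail heavy therefore means maximizing a convex function over a polyhedron. The next proposition shows that every vertex of this polyhedron attains the optimal value of $\log G$ to first order. Put

$$\psi(t)=Lf(t/L),\qquad f(z)=\begin{cases}z-z^2/4,&0\le z\le2,\\1,&z\ge2.\end{cases}$$

**Proposition 3.** *With high probability, the following hold uniformly over all $\mathbf x\ne0$ and $t$ such that at most $d$ logits $\mathbf a_j^T\mathbf x$ exceed $t$.*

*(i) $t\ge(1-o(1))\sqrt{2L}\,\|\mathbf x\|$.*

*(ii) $-\log G\ge(1-o(1))\psi(t)$. If $t\ge2L$, then $NG=O(dL^{3/2})$.*

*(iii) If at least $d$ logits are $\ge t$, then $-\log G\le(1+o(1))\psi(t)$.*

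*Proof.* We first record three properties that $A$ has with high probability. The first two are

$$\|A\|\le2\sqrt N,\qquad\max_{|T|=d}\Big\|\sum_{j\in T}\mathbf a_j\Big\|\le(1+o(1))\,d\sqrt{2L}.\tag{3}$$

Both follow from (1). For the second, apply (1) to $d^{-1/2}\sum_{j\in T}\mathbf a_j$ with $s^2=2d(L+2)$, and use $\binom Nd\le e^{d(L+1)}$.

For the third, let $M(H)$ count the rows in an open halfspace $H$, and let $\mu(H)$ be its expectation. The relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1] state that, with probability at least $1-2\beta$, all $H$ satisfy $\mu-M\le\sqrt{b\mu}$ and $M-\mu\le\sqrt{bM}$. Here $b=4\log(4\Pi/\beta)$, and $\Pi\le(2eN/(d+1))^{d+1}$ is the growth function of halfspaces on $2N$ points. Taking $\beta=e^{-d}$ gives, for all $H$,

$$\tfrac12\mu(H)-O(dL)\le M(H)\le2\mu(H)+O(dL).\tag{4}$$

The rest of the argument is deterministic. To prove uniformity it suffices to treat an arbitrary sequence of matrices satisfying (3) and (4) and of pairs $(\mathbf x,t)$, and we may pass to subsequences. Write $\sigma=\|\mathbf x\|$ and $u=t/\sigma$.

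(i) At most $d$ logits exceed $t$, so (4) gives $\bar\Phi(u)=O(Le^{-L})$. Thus $u\to\infty$. Since $\bar\Phi(u)\sim\phi(u)/u$, there is an absolute constant $C>0$ such that

$$u^2\ge2L_0,\qquad L_0=L-\tfrac32\log L-C.\tag{5}$$

(ii) Write $\min(1,e^y)=\int_0^1\mathbf 1[y>\log z]\,dz$ and apply (4) for each $z$. This gives

$$G\le2E\min\big(1,e^{\sigma(g-u)}\big)+O(Le^{-L}).$$

For $0\le s\le\sigma$, the expectation is at most $Ee^{s(g-u)}=e^{s^2/2-su}$. Choose $s=\min(t,2L_0)/u$. By (5), the exponent is at most $-L_0f(t/L_0)$. Since $Le^{-L}\le e^{-L_0}$ and $f\le1$,

$$G=O\big(e^{-L_0f(t/L_0)}\big).\tag{6}$$

For $t\ge2L$ this reads $NG=O(dL^{3/2})$. Also $L_0f(t/L_0)\ge(L_0/L)\psi(t)$, so (6) proves the first claim of (ii) when $t\to\infty$.

Suppose instead that $t$ is bounded. By (3), at most $4N/u$ logits exceed $\sigma\sqrt u=t/\sqrt u$. With $t'=t(1-u^{-1/2})$ we get $G\le e^{-t'}+\frac4u(1-e^{-t'})$. Hence

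$$-\log G\ge t'-\tfrac4u(e^{t'}-1)=(1-o(1))t\ge(1-o(1))\psi(t).$$

(iii) Summing $d$ logits that are at least $t$ and using (3) gives $u\le(1+o(1))\sqrt{2L}$. So $u^2=(2+o(1))L$. We may assume $t/L\to c\in[0,\infty]$.

If $c\ge2$, then $G\ge d/N=e^{-L}$ and $\psi(t)\sim L$.

If $c=0$, Jensen's inequality and (3) give

$$-\log G\le t+\frac1N\sum_j|\mathbf a_j^T\mathbf x|\le t+2\sigma=(1+o(1))\psi(t).$$

If $0<c<2$, then $\sigma^2=(c^2/2+o(1))L<t$, and $N\bar\Phi(\sigma)=de^{(1-c^2/4+o(1))L}\gg dL$. By (4), at least $N\bar\Phi(\sigma)/3$ logits exceed $\sigma^2$. Therefore

$$G\ge\tfrac13\bar\Phi(\sigma)e^{\sigma^2-t}=e^{-(c-c^2/4+o(1))L}.\qquad\square$$

### 4.3 Specifying the exact probabilities

A target requires $NG=K+m$. By Proposition 3, this limits the height of the ceiling. By Section 4.1, a low ceiling is costly, because the top logits are then large relative to it. Accordingly, we define

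$$\lambda=\log\frac N{K+m},\qquad\theta=2L\Big(1-\sqrt{(1-\lambda/L)_+}\Big),\qquad D=2L\sum_{i\in S}\Big(1+\frac{h_i}\theta\Big)^2.\tag{7}$$

Thus $0<\theta\le2L$ and $\psi(\theta)=\min(\lambda,L)\le\theta$. Note that $D\ge2mL$.

**Proposition 4 (main result).** *Let $A$ be an $N\times d$ matrix with i.i.d. standard normal entries, where $d\to\infty$ and $N/d\to\infty$. Fix $0<\epsilon<1$, and let $S$ be a given set of at most $d$ tokens. Let $\tau_0\in(0,1)$ be a constant, or more generally satisfy $\log(1/\tau_0)=o(L)$. With probability $1-e^{-\Omega(d)}$:*

*(a) $A$ realizes every target on $S$ with $D\le(1-\epsilon)d$.*

*(b) $A$ realizes no target on $S$ that has $D\ge(1+\epsilon)d$ and either $\tau\ge\tau_0$ or $K+m\ge dL^2$.*

*(c) On all token sets simultaneously, $A$ realizes every target with $D\le(1-\epsilon)d/e$, and every target with both $D\le(1-\epsilon)d$ and $mL\le\epsilon^2d/4$.*

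For example, if $p_i\propto i^{-a}$ for a fixed $a\ge0$, then $\|\mathbf h\|^2\le2a^2m$. If also $K=o(N)$, then $\theta\to\infty$ and $D\sim2mL$. The worst case is quite different.

**Corollary 3.** *Fix $\tau,\epsilon\in(0,1)$ and $\gamma>1$, and suppose also that $d/L^3\to\infty$. Consider the targets on $m$ tokens with tail mass $\tau$ and $p_{\min}\ge\gamma\tau/N$, and let*

$$m^*=\frac{d\log^2\gamma}{2\log^3(N/d)}.$$

*If $m\le(1-\epsilon)m^*$, then with high probability all of them are realized on every $m$-set. If $(1+\epsilon)m^*\le m\le d$, then with high probability one of them is realized on no $m$-set.*

*Proof of Proposition 4.* We use two elementary inequalities:

$$\psi(ct)\le c(2-c)\psi(t)\qquad(0\le c\le1,\ 0\le t\le2L),\tag{8}$$

$$\|\mathbf h\|^2\le b^2\big(m+e^{-b}/p_{\min}\big)\qquad(b\ge2).\tag{9}$$

The first holds because $(1-cz)/(1-z)\le2-c$ for $z=t/(4L)\le1/2$. The second holds because $h^2\le b^2e^{h-b}$ for $h\ge b$, and $\sum_ie^{h_i}\le1/p_{\min}$. Throughout, we assume the conclusions of Proposition 3 and that $A$ has rank $d$.

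*Parts (a) and (c).* Fix $0<w<w'<1$. We claim that, for large $d$, every target with $D\le wd$ on a $w'$-free set is realized.

The set is exposed, since $2L\|\mathbf 1\|^2=2mL\le D$. Put $c=\sqrt{w/w'}$ and $t=c\theta$. The vector $\mathbf v=\mathbf 1+\mathbf h/t$ satisfies $2L\|\mathbf v\|^2\le D/c^2\le w'd$. Multiplying a solution of (2) by $t$ shows that the polyhedron

$$\{\mathbf x:\ A_S\mathbf x=t\mathbf 1+\mathbf h,\ \ \mathbf a_j^T\mathbf x\le t\text{ for }j\notin S\}$$

is nonempty. It contains no line, so it has a vertex $\mathbf x$, and $\mathbf x\neq0$ since $t>0$. At least $d$ constraints are tight at $\mathbf x$. So at least $d$ logits are $\ge t$, while at most $m\le d$ exceed $t$. Proposition 3(iii) and (8) give

$$-\log G\le(1+o(1))\,c(2-c)\,\psi(\theta)<\lambda.$$

Thus $F(A\mathbf x-t\mathbf 1)>K$, and Proposition 1(a) proves the claim.

Part (a) now follows from Corollary 2, since it is vacuous unless $m\le d/L$.

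For (c), let $0<\alpha<\min(1,I(w))$, and choose $w'>w$ with $\alpha<I(w')$. The number of sets of size at most $m_0=\alpha d/(2L)$ is at most $(eN/m_0)^{m_0}=e^{(\alpha+o(1))d/2}$. By Corollary 2, all of them are $w'$-free with high probability. The first assertion of (c) is the case $\alpha=w=(1-\epsilon)/e$, which is allowed because $I(w)>w$ for $w<1/e$. The second is the case $w=1-\epsilon$ and $\alpha=\epsilon^2/2$.

*Part (b).* By (1), with high probability $\|A_S\|\le(1+\epsilon/4)\sqrt d+\sqrt m$. Suppose $\mathbf x$ realizes a target on $S$, and let $t$ be the smallest logit on $S$. Then $\mathbf x\ne0$, $A_S\mathbf x=t\mathbf 1+\mathbf h$, and $-\log G=\lambda$. By Proposition 3(i), $t>0$ and

$$\|A_S\|\ge\frac{\|A_S\mathbf x\|}{\|\mathbf x\|}\ge(1-o(1))\sqrt{2L}\,\|\mathbf 1+\mathbf h/t\|.\tag{10}$$

The term $\sqrt m\le\|\mathbf 1+\mathbf h/t\|$ is negligible next to the right side. Hence

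$$2mL\le2L\|\mathbf 1+\mathbf h/t\|^2\le(1+\epsilon/4+o(1))^2d.\tag{11}$$

First suppose $K+m\ge dL^2$. Then $\lambda<L$, and Proposition 3(ii) gives $t<2L$ and $\psi(\theta)=\lambda\ge(1-o(1))\psi(t)$. By (8), $\theta\ge(1-o(1))t$. So (11) gives $D<(1+\epsilon)d$.

Now suppose $K+m<dL^2$ and $\tau\ge\tau_0$. Then $\theta\ge L-2\log L$ and $1/p_{\min}=K/\tau\le dL^2/\tau_0$. Apply (9) with $b=\log(L^3/\tau_0)=o(L)$. Since $m=O(d/L)$ by (11), we get $\|\mathbf h\|^2\le b^2(m+d/L)=o(dL)$. Therefore

$$\sqrt D\le\sqrt{2mL}+\sqrt{2L}\,\|\mathbf h\|/\theta=\sqrt{2mL}+o(\sqrt d),$$

and again (11) gives $D<(1+\epsilon)d$. $\square$

*Proof of Corollary 3.* These targets have $K\le N/\gamma$, so $\theta\ge\log\gamma-o(1)$. Suppose $m\le(1-\epsilon)m^*$. Applying (9) with $b=\log(NL/m^*)\sim L$ gives $\|\mathbf h\|^2\le(1-\epsilon+o(1))m^*L^2$. Hence $D\le(1-\epsilon+o(1))d$. Since $mL=o(d)$, Proposition 4(c) applies with $\epsilon/2$.

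For the converse, give one token probability $\gamma\tau/N$, and divide the rest of $1-\tau$ equally among the other $m-1$. Then $K=N/\gamma\geq dL^2$, $\theta\to\log\gamma$, and $\|\mathbf h\|\sim\sqrt m\log(N/m)$. If this target is realized on some $S$, then $t\le(1+o(1))\theta$ as in part (b). So (10) gives

$$\|A_S\|\ge(1-o(1))\frac{\sqrt{2Lm}\,\log(N/m)}{\log\gamma}\ge(1-o(1))\sqrt{(1+\epsilon)d}.$$

By (1) and a union bound, with high probability every $m$-set satisfies

$$\|A_S\|\le(1+\epsilon/4)\sqrt d+\sqrt m+\sqrt{2m\log(eN/m)}.$$

The last two terms are negligible next to the middle expression in the previous display. This is a contradiction. $\square$

The proof is constructive: two linear programs and a line search find the embedding.

Inequality (11) holds for every tail mass. Together with Corollary 1, it shows that the threshold for targets with $K+m\le d+1$ is $2mL$, however small $\tau$ is. The only targets whose threshold we have not located have both $\tau<\tau_0$ and $d+1<K+m<dL^2$.

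## 5 Minimal embedding dimension

We now ask how much better a trained OPM can do.

**Problem statement:** Let $m\ge2$, $N\ge3m+1$ and $1\le k<N-m$ be integers. What is the least dimension $d^*$ in which some OPM realizes, on every $m$-set, every target with $K\le k$?

Any subspace $V\subset\mathbb R^N$ of dimension $d+1$ that contains $\mathbf 1$ comes from an OPM with $d$ columns, so we work with $V$. We begin with three constructions. The first is the cyclic polytope [10].

**Proposition 5.**

*(a) If $k\le2m$, then $d^*\le\max(2m,m+k-1)$.*

*(b) If $k\le N/(m+1)$, then $d^*\le4m+2$.*

*(c) If $k\le(1-\epsilon)N$ with $0<\epsilon<1$, then $d^*=O\big(\frac m\epsilon\log\frac m\epsilon\big)$.*

*Proof.* (a) Let $V$ consist of the values on $\{1,\dots,N\}$ of polynomials of degree at most $d=\max(2m,m+k-1)$. Then $\dim V=d+1$, and $-\prod_{i\in S}(z-i)^2$ exposes $S$. Proposition 1(c) applies.

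(b) Split the tokens into blocks $b=0,\dots,m$, each of size at least $k$. Label the tokens of block $b$ as $(b,1),(b,2),\dots$. For a small $\eta>0$ and a polynomial $P$ of degree at most $4m+2$, define

$$y(P)_{(b,s)}=\sum_{\ell=0}^{2m}\frac{P^{(\ell)}(b)}{\ell!}(\eta s)^\ell .$$

These vectors form a space $V\ni\mathbf 1$ of dimension at most $4m+3$. For a set $T$ of at most $m$ tokens and a block $c$ disjoint from $T$, let

$$P_T(z)=-\prod_{(b,s)\in T}\big((z-b-\eta s)^2-\eta^2/4\big),\qquad P_{T,c}(z)=(z-c)^{2m+2}P_T(z).$$

Clearly $\mathbf y(P_{T,c})$ vanishes on block $c$. We claim that, for small $\eta$, the vector $\mathbf y(P_T)$ is positive on $T$ and negative elsewhere, and that $\mathbf y(P_{T,c})$ has the same signs outside block $c$.

Let $P$ be either polynomial. Fix a block $b$, with $b\ne c$ in the second case, and let $T_b=\{s:(b,s)\in T\}$. As $\eta\to0$, the polynomial $\eta^{-2|T_b|}P(b+\eta s)$ in $s$ converges coefficientwise to a positive multiple of

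$$-\prod_{s'\in T_b}\big((s-s')^2-\tfrac14\big).$$

This limit has degree at most $2m$, so the truncations to degree $2m$ converge to it too. It is positive on $T_b$ and negative at all other integers. There are finitely many sign conditions, so one $\eta$ satisfies them all, and the claim follows.

Now fix an $m$-set $S$ and a block $c$ that it misses. As $T$ ranges over the subsets of $S$, the restrictions of $\mathbf y(P_{T,c})$ to $S$ meet every open orthant of $\mathbb R^S$. They lie in no closed halfspace through the origin, so they generate $\mathbb R^S$ as a cone. Some nonnegative combination of these vectors therefore equals $\mathbf h$ on $S$. It is admissible and vanishes on block $c$.

In the same way, some nonnegative combination of the $\mathbf y(P_T)$ with $T\subseteq S$ equals $\mathbf 1$ on $S$. Subtracting $\mathbf 1$ from it shows that $S$ is exposed. Proposition 1(b) applies.

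(c) We use a Calderón–Zygmund stopping argument. Let $B\in[2m/\epsilon,4m/\epsilon)$ be a power of two. If $N\le B$, take $V=\mathbb R^N$. Otherwise, distribute the tokens over the $B$ leaves of a complete binary tree, with at most $2N/B$ in each leaf. For each non-root node with $\ell$ leaves, take the vectors that are polynomials of degree less than $4\ell$ in the token index on that node, and zero elsewhere. Their span $V$ contains $\mathbf 1$ and has dimension at most $4B\log_2B$.

Given $S$, call a node with $\ell$ leaves *full* if it contains at least $\ell$ tokens of $S$. The root is not full. The maximal full nodes are disjoint, cover $S$, and have at most $m$ leaves in total. Each contains fewer than $2\ell$ tokens of $S$, because its parent is not full.

On each maximal full node, let $q(z)=\prod(z-i)^2$, with the product over its tokens in $S$. Using $-q$ on these nodes and $-1$ on the remaining leaves exposes $S$. To get an admissible vector, interpolate $\mathbf h$ on each of these nodes, subtract a large multiple of $q$, and use zero on the remaining leaves. This vector has at least $N-2mN/B\ge k$ zeros outside $S$, so Proposition 1(b) applies. $\square$

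The first construction is optimal, and the second is nearly so.

**Proposition 6.** *We have $d^*\ge\max\big(2m,\ m-1+\min(k,2m)\big)$. Moreover, there is a constant $C_m$, depending only on $m$, such that $d^*\ge4m-2$ whenever $k\ge C_mN^{2m/(2m+1)}$.*

*Proof.* Let $V$ come from an OPM of dimension $d$ that solves the problem. For a token set $Z$, let $V_Z=\{\mathbf y\in V:\mathbf y_Z=0\}$.

We first use Radon's argument to show that

$$\dim V_Z=\dim V-|Z|\qquad\text{whenever }|Z|\le2m+1.\tag{12}$$

Otherwise some nonzero $\mathbf z\perp V$ is supported on $Z$. It has entries of both signs, since $\mathbf 1\in V$, and we may assume that at most $m$ are positive. Choose an $m$-set $S$ that contains the positive entries and avoids the negative ones. Realizing a target with $\mathbf h=0$ gives $\mathbf y\in V$ that is zero on $S$ and negative elsewhere. Then $\mathbf z^T\mathbf y>0$, a contradiction. In particular, $d\ge2m$.

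Next, let $|T|=m-1$ and $\mathbf v\in(0,\infty)^T$. We claim that the polyhedron

$$\mathcal P=\{\mathbf y\in V:\ \mathbf y_T=\mathbf v,\ \ y_j\le0\text{ for }j\notin T\}$$

contains a vector with at least $k+1$ zeros. Add any token to $T$, and realize the target with $\mathbf h=(H\mathbf v,0)$ and $K=k$, where $H>0$. The tail terms $e^{y_j}$ are less than 1 and sum to $k$, so the $k$ largest are each at least $1/N$. Let $Z$ consist of these $k$ tokens and the added one. Dividing by $H$ gives a point of $\mathcal P$ with $\sum_{j\in Z}y_j\ge-k\log N/H$. The same $Z$ occurs along a sequence $H\to\infty$, so this linear function has supremum $0$ on $\mathcal P$. A finite supremum of a linear function on a polyhedron is attained, which proves the claim.

For fixed $T$, the restrictions to $T$ of the finitely many spaces $V_Z$ with $|Z|=k+1$ thus cover $(0,\infty)^T$. One of these spaces has dimension at least $m-1$. By (12), $d+1\ge m-1+\min(k+1,2m+1)$. This proves the first statement.

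For the second, suppose $k\ge2m$ and $d\le4m-3$. For each $(m-1)$-set $T$, the claim gives a vector of $V$ that is positive exactly on $T$ and has at least $k+1$ zeros. Averaging over sets $Z$ of size $2m+1$, we find one for which $V_Z$ contains these vectors for at least

$$\binom N{m-1}\binom{k+1}{2m+1}\Big/\binom N{2m+1}\ \ge\ c_mN^{m-1}(k/N)^{2m+1}$$

sets $T$, where $c_m>0$ depends only on $m$.

By (12), $\dim V_Z\le2m-3$. A basis of $V_Z$ therefore represents the tokens as $N$ points in $\mathbb R^{2m-3}$, and each of these sets $T$ is strictly separated from its complement by an affine hyperplane. A small perturbation into general position preserves this property.

Clarkson and Shor [6] showed that, for $N$ points in general position in $\mathbb R^r$, hyperplanes cut off $O_r(N^{\lfloor r/2\rfloor}j^{\lceil r/2\rceil})$ subsets of size at most $j$. Here this is $O_m(N^{m-2})$. Comparing the two counts gives $k=O_m(N^{2m/(2m+1)})$. Taking $C_m\ge2m$ large enough completes the proof. $\square$

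Propositions 5 and 6 combine as follows.

**Corollary 4.** *If $k\le2m$, then $d^*=\max(2m,m+k-1)$. If $C_mN^{2m/(2m+1)}\le k\le N/(m+1)$, then $4m-2\le d^*\le4m+2$.*

In particular, dimension $2m$ suffices exactly when $k\le m+1$. The lower bounds use targets with very large ratios $p_i/p_{\min}$. The upper bounds cover all ratios and do not grow with $N$. By contrast, Corollary 3 shows that a random OPM needs dimension of order $m\log^3(N/d)$ when the tail can occupy a constant fraction of the vocabulary.

## 6 Numerical values

Corollary 1 holds at finite sizes, so we can evaluate it for models considered in [3]. For each entry in the last column below, a random OPM realizes all targets with $K\le d+1-m$ on a given $m$-set with probability above $0.99$. The gain in $m$ comes from the conic bound of [1, 13], and Proposition 1 makes the probabilities exact.

| Model size | $N$ | $d$ | $\rho$ | $m$ in [3] (approximate) | $m$ from Corollary 1 |
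|---|---|---|---|---|---|
| GPT-2 | 50257 | 768 | 2.25 | 26 | 85 |
| Llama2-7B | 32000 | 4096 | 1.35 | 143 | 985 |
| GPT3-175B | 50257 | 12288 | 1.00 | 418 | 4150 |

The linear programming experiments in [3] found $m=95$ and $m=1070$ for the first two sizes.

## 7 Conclusions

Whether the softmax bottleneck limits the most likely tokens depends on how the remaining mass must be spread. For random OPMs with $N/d\to\infty$, the quantity $D$ gives the sharp threshold at every fixed tail mass. Power-law heads with concentrated tails cost no more than selecting the tokens, while very uneven heads above a diffuse tail cost an extra factor of order $\log^2(N/d)$. Well-chosen OPMs avoid this dependence on the vocabulary size, although their dimension can still double. It remains open to find the threshold for wide tails when $N/d$ is bounded, and for the narrow range of targets described at the end of Section 4.
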